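# Derandomization of the refined random coding bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—The random coding bound, including the order of its pre-factor, is shown to be attained under maximum likelihood decoding by codes that are constructed and encoded in deterministic polynomial time. For every binary-input discrete memoryless channel, symmetric or not, and for the power-constrained Gaussian channel, this holds for the average error probability at all rates strictly between the critical rate and capacity. In that range, the codes for the Gaussian channel and for binary-input symmetric channels depend only on the rate and are optimal to within a constant factor. For every discrete memoryless channel whose critical rate is below capacity, the bound is attained for the maximal error probability on an interval of rates ending at capacity. The normal approximation, the expected cost of decoding, and an obstacle to treating all discrete channels at all rates above the critical rate are also discussed.

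## I. Introduction

At rates between the critical rate $R_{\rm cr}$ and the capacity $C$, the error probability of the best block code on a memoryless channel is known with great accuracy. Its exponent is the random coding exponent $E_{\rm r}(R)$ [5], [6]. Elias [3] found the order of the pre-factor for the binary symmetric and erasure channels, and Shannon [4] found it for the Gaussian channel. For a general discrete memoryless channel (DMC), Altuğ and Wagner [1] proved that a pre-factor of order $N^{-(1+\rho)/2}$ is achievable in the nonsingular case and $N^{-1/2}$ in the singular case. Here $N$ is the blocklength and $-\rho$ is the slope of the exponent. These orders are optimal for symmetric channels [2].

All of these upper bounds are obtained by averaging, and they do not identify a good code. For codes that can be constructed in polynomial time, the best published exponents that we know of for a general channel are those of Forney [8] and of Blokh and Zyablov [9] (see also [10]), which in general fall short of $E_{\rm r}(R)$. Thommesen [11] showed that concatenated codes reach the random coding exponent under maximum likelihood decoding when each outer symbol has its own independently drawn inner code. That is again a statement about a large ensemble.

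The purpose of this work is to remove the randomness while losing neither the exponent nor the pre-factor. Call a code *explicit* if it can be constructed and encoded in deterministic polynomial time. We prove the following.

1. On every binary-input DMC and at every rate in $(R_{\rm cr},C)$, explicit codes attain the bound of [1] for the average error probability.
2. For every rate there is one explicit sequence of equal-energy codes whose average error probability is optimal, to within a constant factor, on every Gaussian channel with $R_{\rm cr}<R<C$.
3. On every DMC with $R_{\rm cr}<C$, explicit codes attain the bound of [1] for the *maximal* error probability on an interval of rates ending at $C$.
4. On every DMC with positive dispersion, explicit codes attain the normal approximation for the average error probability, including the term $\frac12\log N$ in the nonsingular case.

For a general DMC our sufficient conditions do not cover all of $(R_{\rm cr},C)$. Remark 2 shows that covering it for every DMC would improve on Ta-Shma's explicit binary codes [16]. We obtain efficient decoding only in expectation, and only for $\rho>1/2$. The degrees of the polynomials are large, and no practicality is claimed.

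The starting point is an observation in [1, Sec. III-A]: the bound of Fano used there applies to individual codes, and could be refined for them. That bound involves only single codewords and pairs of codewords. We show that a Reed–Solomon code, concatenated with a suitably labeled nonlinear inner code of logarithmic length, reproduces the relevant pair statistics of a random code. The proof expands product functions over the dual of the outer code, a technique used by Benhamouda *et al.* [15] for the leakage resilience of secret sharing. Concatenation with a single inner code has been studied for minimum distance in [12], [13]. A subexponential-time construction of codes with good minimum distance is given in [14].

## II. Notation, Definitions and Statement of the Results

### A. Notation

Vectors are written in boldface, logarithms are natural, and $t^+:=\max\{t,0\}$. Distributions, channels and the kernels $L$ and $\kappa$ below are extended to vectors by taking products. The standard normal distribution function is $\Phi$. Decoding is by maximum likelihood, and our upper bounds count ties as errors. The average and maximal error probabilities are $\bar P_{\rm e}$ and $P_{\rm e}$. An $(N,R)$ code has at least $M=\lceil e^{NR}\rceil$ codewords.

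### B. Definitions

**Definition 1.** A sequence of codes is *explicit* if a deterministic algorithm, given $N$, $M$ and a message, outputs the codeword in time polynomial in $N$. The algorithm may contain finitely many constants. For a DMC it is also given an input distribution $Q$ to $O(\log N)$ bits. For the Gaussian channel it outputs a rational vector, which is scaled to the prescribed energy. ◊

Let $W$ be a DMC from $\mathcal X$ to $\mathcal Y$ with no all-zero column. For $\rho\in[0,1]$ and a distribution $Q$, put
$$a(y):=\sum_xQ(x)W(y|x)^{1/(1+\rho)},\qquad E_{\rm o}(\rho,Q):=-\log\sum_ya(y)^{1+\rho}.$$
Then $E_{\rm r}(R):=\max_{\rho,Q}\{E_{\rm o}(\rho,Q)-\rho R\}$. A maximizer $(\rho,Q)$ is called an *optimal pair* at $R$. If $R_{\rm cr}<R<C$, every optimal pair has $0<\rho<1$ [1, Sec. IV]. Following [1], the pair $(Q,W)$ is *singular* if $W(y|x)=W(y|z)$ whenever $Q(x)W(y|x)Q(z)W(y|z)>0$.

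Suppose that $(\rho,Q)$ is an optimal pair or that $\rho=0$. Discard the inputs with $Q(x)=0$ and the outputs with $a(y)=0$. Write $E_{\rm o}$ for $E_{\rm o}(\rho,Q)$, and define
$$f(y):=e^{E_{\rm o}}a(y)^{1+\rho},\qquad L(x,y):=\frac{W(y|x)^{1/(1+\rho)}}{a(y)},\qquad \tilde W(y|x):=f(y)L(x,y).$$
We have
$$\sum_xQ(x)L(x,y)=1,\qquad \sum_y\tilde W(y|x)=1,\qquad W(y|x)=e^{-E_{\rm o}}\tilde W(y|x)L(x,y)^\rho. \tag{1}$$
For $\rho>0$, the second identity is the optimality condition for $Q$ [6, Thm. 5.6.5].

Let $\tilde{\rm E}$ denote expectation under $Q\times\tilde W$, and put
$$D_\theta:=\frac1\theta\log\tilde{\rm E}[L^\theta]\quad(\theta>0),\qquad D_0:=\tilde{\rm E}[\log L].$$
This is continuous and nondecreasing in $\theta$. Since $\partial E_{\rm o}/\partial\rho=D_0$ [1, App. B], an optimal pair at $R\in(R_{\rm cr},C)$ satisfies
$$D_0=R,\qquad D_\rho=E_{\rm o}/\rho=R+E_{\rm r}(R)/\rho. \tag{2}$$

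Finally, for $S>0$ define
$$\kappa(x,z):=\sum_yf(y)L(x,y)L(z,y),\qquad \Delta(S):=\min_{1\le p\le2}\frac1p\Big[S+\log\sum_{x,z}Q(x)Q(z)\kappa(x,z)^p\Big]. \tag{3}$$
The distribution $Q(x)Q(z)\kappa(x,z)$ is that of two inputs $X,Z$ that are conditionally independent given the output of $\tilde W$. Hence $I(X;Z)\le D_0$. The expression minimized in (3) equals $S$ at $p=1$ and has derivative $I(X;Z)-S$ there. Consequently,
$$S/2\le\Delta(S)\le S,\qquad\text{and}\qquad \Delta(S)<S\ \text{ if }\ S>I(X;Z). \tag{4}$$

### C. Results

**Theorem 1.** Let $R_{\rm cr}<R<C$ and let $(\rho,Q)$ be an optimal pair at $R$. Put $\beta_N:=N^{-1/2}$ if $(Q,W)$ is singular, and $\beta_N:=N^{-(1+\rho)/2}$ otherwise.

(i) If
$$D_\rho+2\Delta(D_\rho)<4R, \tag{5}$$
then there are explicit $(N,R)$ codes with $\bar P_{\rm e}=O(\beta_Ne^{-NE_{\rm r}(R)})$.

(ii) If
$$RD_\rho+(S-R)\Delta(S)<RS\quad\text{for some }S>D_\rho, \tag{6}$$
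then there are explicit $(N,R)$ codes with $P_{\rm e}=O(\beta_Ne^{-NE_{\rm r}(R)})$. ♦

*Proof:* See Section III. ∎

The next result describes when these conditions hold.

**Theorem 2.** Let $R_{\rm cr}<C$.

(i) If $|\mathcal X|=2$, then (5) holds for every optimal pair at every $R\in(R_{\rm cr},C)$. The codes in item (i) of Theorem 1 can be chosen to depend only on $R$ and $Q$.

(ii) For any $W$ there is $R^*\in(R_{\rm cr},C)$ such that (6) holds for every optimal pair at every $R\in(R^*,C)$.

(iii) For any $W$ and $R\in(R_{\rm cr},C)$, an optimal pair satisfies (5) whenever $3E_{\rm r}(R)<\rho R$. ♦

*Proof:* See Section IV. ∎

For a Gallager-symmetric channel, the uniform $Q$ is optimal, and every $(N,R)$ code has $\bar P_{\rm e}\ge c\beta_Ne^{-NE_{\rm r}(R)}$ for some $c>0$ when $R_{\rm cr}<R<C$ [2, Thms. 1, 2]. This gives the following.

**Corollary 1.** For each $R\in(0,\log2)$ there is one explicit sequence of binary $(N,R)$ codes whose average error probability is within a constant factor of the minimum on every binary-input Gallager-symmetric DMC with $R_{\rm cr}<R<C$. ♦

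Now let $W$ add Gaussian noise of variance $1/A$ to codewords with $\|\mathbf x\|^2=N$. Here
$$C=\tfrac12\log(1+A),\qquad R_{\rm cr}=\tfrac12\log\Big(\tfrac12+\tfrac A4+\tfrac12\sqrt{1+A^2/4}\Big).$$
Let $\Pi(\mathbf x,\mathbf y)$ be the probability that a uniform point $\mathbf Z$ of the sphere satisfies $W(\mathbf y|\mathbf Z)\ge W(\mathbf y|\mathbf x)$. Shannon's random coding bound is
$$P_{\rm Sh}:={\rm E}\min\{1,M\Pi(\mathbf x,\mathbf Y)\}.$$
For $R_{\rm cr}<R<C$, both $P_{\rm Sh}$ and the minimum average error probability have order $N^{-(1+\rho)/2}e^{-NE_{\rm r}(R)}$, where $E_{\rm r}$ is now the Gaussian exponent and $\rho=-E_{\rm r}'(R)$ (see [4], and [19, (1.1) and App. C] for this form).

**Theorem 3.** For each $R>0$ there is one explicit sequence of equal-energy $(N,R)$ codes such that
$$\bar P_{\rm e}\le(1+o(1))P_{\rm Sh}$$
on every Gaussian channel with $R_{\rm cr}<R<C$. In particular, $\bar P_{\rm e}$ is within a constant factor of the minimum. ♦

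*Proof:* See Section V. ∎

**Theorem 4.** Let $W$ be a DMC and let $\epsilon\in(0,1)$. Let $Q$ achieve capacity, and suppose that the information density has variance $V>0$ under $Q\times W$. Then there are explicit codes with $\bar P_{\rm e}\le\epsilon$ for all large $N$ and
$$\log M\ge NC+\sqrt{NV}\,\Phi^{-1}(\epsilon)+\tfrac12(\log N)\,\mathbf 1\{(Q,W)\text{ is nonsingular}\}-O(1).\quad ♦$$

**Theorem 5.** In item (i) of Theorem 1, suppose that $\rho>1/2$. Then the codes can be chosen so that, for every transmitted message, exact maximum likelihood decoding takes a polynomial expected number of operations. Arithmetic on real numbers is counted at unit cost. ♦

*Proof:* Theorems 4 and 5 are proved in Section VI. ∎

**Remark 1.** If $V$ is the $\epsilon$-dispersion and $(Q,W)$ is nonsingular, Theorem 4 matches the converse of Tomamichel and Tan [18] to within $O(1)$. Maximum likelihood decoding in expected polynomial time was obtained earlier by Xu and Hassibi [21], for certain codes on sufficiently good binary symmetric channels. ◊

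**Remark 2.** Consider the erasure channel with $m=2^\ell\ge16$ inputs and erasure probability $1/2$. Its critical rate is $(\log m)/(m+1)$, so $R:=(\log m)/m$ lies in $(R_{\rm cr},C)$. Moreover, $E_{\rm r}(R)\ge\log2-1/m-R$.

Two codewords at Hamming distance $d$ force $\bar P_{\rm e}\ge2^{-d}/M$. Hence rate-$R$ codes that attain $E_{\rm r}(R)$ have relative distance at least $1-5R$ for large $N$. Concatenation with the Hadamard code of length $m$ gives binary codes of relative distance at least $\frac12-\epsilon$, where $\epsilon=5R/2$, and of rate $R/m=\Theta(\epsilon^2/\log(1/\epsilon))$. An explicit family of this kind would improve on the rate $\epsilon^{2+o(1)}$ of [16]. ◊

## III. Proof of Theorem 1

### A. Overview

For any set $\mathcal D$ of input–output pairs, the error probability of a codeword $\mathbf x$ is at most
$$W(\mathcal D|\mathbf x)+\sum_{\mathbf z}G(\mathbf x,\mathbf z), \tag{7}$$
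where the sum is over the other codewords and
$$G(\mathbf x,\mathbf z):=\Pr\{(\mathbf x,\mathbf Y)\notin\mathcal D,\ W(\mathbf Y|\mathbf z)\ge W(\mathbf Y|\mathbf x)\mid\mathbf x\}.$$
This is Fano's bound [5]. We construct a code for which (7) is essentially no larger than for a random code.

The construction uses a finite alphabet $\mathcal A$, a positive rational distribution $\hat Q$ on it, and a *color* $P(\mathbf x,\mathbf z)$ for each pair of words of equal length. There are two cases.

- *Discrete case.* The alphabet is the support of $Q$, and $|\log(\hat Q/Q)|\le N^{-3}$. The color is the matrix of joint letter counts.
- *Gaussian case.* The alphabet consists of the multiples of $N^{-4}$ in $[-\log N,\log N]$. The probability $\hat Q(x)$ is at most $1+N^{-3}$ times the probability that a standard normal variable rounds to $x$. Such a $\hat Q$ exists for large $N$ and can be computed in polynomial time. The color is $(\|\mathbf x\|^2,\|\mathbf z\|^2,\langle\mathbf x,\mathbf z\rangle)$.

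The *class* of $\mathbf x$ is $P(\mathbf x,\mathbf x)$. In both cases the color is a sum over coordinates. It determines the classes of both words and the color of the reversed pair. We write $\hat{\rm E}$ for expectation over words with i.i.d. letters of law $\hat Q$.

Let $N^{-1}\log M\to R$. Fix an inner rate $S\in(R,2R)$ with $S/\log2$ rational, and a large integer $B$. Put
$$b:=B\lceil\log_2N\rceil,\qquad k:=\lfloor N/b\rfloor,\qquad q:=2^{\lceil bS/\log2\rceil}.$$
Divide the $N$ coordinates into $k$ blocks, each of length $n\in\{b,b+1\}$. The dependence on $n$ is suppressed. Let $\mathbb F$ be the field of order $q$, with characters $\chi_u(a):=(-1)^{{\rm Tr}(ua)}$.

Throughout, $N$ exceeds a threshold that may depend on all fixed parameters. We write $s\preceq t$ if $s\le N^ct$ for an **absolute** constant $c$. For example, the number of colors in a block is $\preceq1$. Two consequences of $b\ge B\log N$ are used repeatedly:

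- If $\sigma>0$ is fixed, a quantity $\preceq e^{-b\sigma}$ is smaller than any prescribed power of $1/N$ once $B$ is large.
- A product of $k$ nonnegative factors, each $\preceq1$, is at most $e^{O(N/B)}$.

For a color $P$, let $\pi_P(\mathbf x):=\hat Q\{\mathbf z:P(\mathbf x,\mathbf z)=P\}$, and put
$$\pi_P:=\hat{\rm E}\,\pi_P(\mathbf X),\qquad \omega_P:=\min\{q\pi_P,\sqrt{q\pi_P}\}.$$
Given an inner code $\phi:\mathbb F\to\mathcal A^n$, define
$$I_P(a,a'):=\mathbf 1\{a\ne a',\ P(\phi(a),\phi(a'))=P\},\qquad n_P(a):=\sum_{a'}I_P(a,a').$$
Let $d_P$ be the largest row or column sum of $I_P$.

**Lemma 1.** If $B$ is large in terms of $S$, an inner code with the following properties can be found in deterministic polynomial time.

(i) For all $P$ and $a$,
$$n_P(a)-(1+2N^{-32})q\pi_P(\phi(a))\preceq\omega_P,\qquad d_P\preceq q\pi_P,\qquad\sqrt{d_P}\preceq\omega_P.$$

(ii) If $F\ge0$ depends only on the class, then $F(\phi(a))\preceq\hat{\rm E}F(\mathbf X)$ for every $a$. For uniform $a$, the law of the class of $\phi(a)$ is within $O(N^{-32})$ of its law under $\hat Q$ in total variation.

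(iii) Let $g$ be a row of some $I_P$, one of the functions $n_P$, or the indicator that $\phi(\cdot)$ has a given class. For all nonzero $u,u',e\in\mathbb F$ and all $P$,
$$\Big|\sum_ag(a)\chi_u(a)\Big|\le N\Big(\sum_ag(a)^2\Big)^{1/2}, \tag{8}$$
$$\Big|\sum_{a,a'}I_P(a,a')\chi_u(a)\chi_{u'}(a')\Big|\le N\sqrt{qd_P}, \tag{9}$$
$$\sum_aI_P(a,a+e)\le Nd_P.\quad ♦ \tag{10}$$

*Proof:* See Appendix A. ∎

To define the outer code, choose $K$ with $q^{K+1}\le M<q^{K+2}$, and put $M':=q^K\lceil M/q^K\rceil$. Then $M\le M'\le(1+1/q)M$. Regard the base-$q$ digits of a message in $\{0,\dots,M'-1\}$ as the coefficients of a polynomial over $\mathbb F$, and evaluate it at $k$ distinct points.

The resulting set $\mathcal C\subset\mathbb F^k$ is a union of at most $q^2$ cosets of the Reed–Solomon code $\mathcal C_0$ of dimension $K$. Distinct elements of $\mathcal C$ agree in at most $K+1$ positions, and $K/k\to R/S\in(1/2,1)$. The codeword for $\mathbf c\in\mathcal C$ is
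$$\mathbf x_{\mathbf c}:=(\phi(c_1),\dots,\phi(c_k)).$$
Since $q$ is polynomial in $N$, this code is explicit. Its main property is the following.

**Lemma 2.** Let $T,\Delta\in(0,S)$ satisfy $S+2\Delta<4R$, and let $B$ be large in terms of $R,S,T,\Delta$. Let $w\ge0$ be a function of the color of a block such that, for some $p\in[1,2]$ and all $a$,
$$\hat{\rm E}\,w\le1+\frac1N,\qquad(q\,\hat{\rm E}\,w^p)^{1/p}\le Ne^{b\Delta},\qquad w(\phi(a),\phi(a))\le Ne^{bT}. \tag{11}$$
Let $H$ be a function of the $k$ block colors $P_1,\dots,P_k$ with $0\le H\le\prod_iw(P_i)$. The following hold for all large $N$, uniformly in $w$ and $H$.

(i) We have
$$\frac1{M'^2}\sum_{\mathbf c\ne\mathbf c'}H(\mathbf x_{\mathbf c},\mathbf x_{\mathbf c'})\le\hat{\rm E}H(\mathbf X,\mathbf Z)+N^{-30}.$$

(ii) Suppose also that $\hat{\rm E}\,w(\mathbf x,\mathbf Z)\le1+1/N$ for every $\mathbf x\in\mathcal A^n$, that $\Delta\le T$, and that $RT+(S-R)\Delta<RS$. Then, for every $\mathbf c\in\mathcal C$,
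$$\frac1{M'}\sum_{\mathbf c'\ne\mathbf c}H(\mathbf x_{\mathbf c},\mathbf x_{\mathbf c'})\le\hat{\rm E}H(\mathbf x_{\mathbf c},\mathbf Z)+N^{-30}.$$

(iii) The law of the $k$ block classes of a uniform codeword is within $N^{-30}$ of their law under $\hat Q$ in total variation. ♦

*Proof:* See Appendix B. ∎

### B. Comparison with the random code

We now take the discrete case. Define
$$\Omega:=M^\rho e^{-NE_{\rm o}},\qquad \Pi(\mathbf x,\mathbf y):=Q\{\mathbf z:W(\mathbf y|\mathbf z)\ge W(\mathbf y|\mathbf x)\}.$$
By (1) and Markov's inequality, $\Pi\le1/L$. Let
$$\mathcal D:=\{M\Pi\ge1\}\cup\{L\le M/N\},\qquad U(\mathbf x):={\rm E}\big[\mathbf 1_{\mathcal D}+\mathbf 1_{\mathcal D^c}M\Pi\ \big|\ \mathbf x\big]. \tag{12}$$
Thus $U(\mathbf x)$ is the mean of (7) over $M$ competitors drawn from $Q$. It depends only on the type of $\mathbf x$. The integrand in (12) is at most $\min\{1,M/L\}\le(M/L)^\rho$, so (1) gives $U\le\Omega$.

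**Lemma 3.** Let $(\rho,Q)$ be as in Theorem 1, or let $\rho=0$, $R=C>0$ and $Q$ achieve capacity. Under (5), the parameters can be chosen so that
$$\bar P_{\rm e}\le{\rm E}_QU(\mathbf X)+O(N^{-2})\Omega.$$
Under (6), they can be chosen so that every codeword $\mathbf x$ has error probability at most $U(\mathbf x)+O(N^{-2})\Omega$ and contains each letter $x$ at least $NQ(x)/2$ times. ♦

*Proof:* Under (5), choose $S>D_\rho$ with $S+2\Delta(S)<4R$. By (4), $S<2R$. Under (6), take the $S$ given there. Since $D_\rho\ge R$, we then have $\Delta(S)<R$, and the same two inequalities follow from (4). The conditions are open in $S$, so $S/\log2$ may be taken rational.

Put $\Delta:=\Delta(S)$, which is smaller than $S$ by (4). Choose a positive $\theta\in[\rho,1]$ and a number $T$ with $D_\theta<T<S$. Under (6), choose them so that $T$ is close enough to $D_\rho$ to give $RT+(S-R)\Delta<RS$.

We first enlarge $\mathcal D$ in order to control blocks in which two codewords agree. Let $L_i$ be the factor of $L$ from block $i$, and put
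$$\bar L_i:=\min\{L_i,e^{bT}\},\qquad\bar L:=\prod_i\bar L_i,\qquad\mathcal D':=\mathcal D\cup\{\bar L\le M/N\}.$$
On $\mathcal D'\setminus\mathcal D$ we have $\bar L<L$ and $(M/\bar L)^\rho\ge1$. With $\xi_i:=(L_ie^{-bT})^\theta$, equation (1) gives
$$W(\mathcal D'\setminus\mathcal D|\mathbf x)\le\Omega\,\tilde{\rm E}\big[(L/\bar L)^\rho\mathbf 1\{\bar L<L\}\,\big|\,\mathbf x\big]\le\Omega\Big(\prod_i\big(1+\tilde{\rm E}[\xi_i|\mathbf x]\big)-1\Big). \tag{13}$$
For a codeword $\mathbf x$, item (ii) of Lemma 1 gives $\tilde{\rm E}[\xi_i|\mathbf x]\preceq e^{-b\theta(T-D_\theta)}$. Hence (13) is $O(N^{-2})\Omega$ for large $B$.

Let $G$ be the function in (7) for the set $\mathcal D'$. It depends only on the block colors. For words of one block, define
$$w(\mathbf x,\mathbf z):=\sum_{\mathbf y}f(\mathbf y)L(\mathbf x,\mathbf y)^\rho\min\{L(\mathbf x,\mathbf y),e^{bT}\}^{1-\rho}L(\mathbf z,\mathbf y).$$
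On the event that defines $G$, we have $L(\mathbf z,\mathbf y)\ge L(\mathbf x,\mathbf y)$ and $(N\bar L/M)^{1-\rho}\ge1$. Therefore (1) yields
$$MG\le N\Omega\prod_iw(P_i). \tag{14}$$

Since $w\le\kappa$ and $\sum_zQ(z)\kappa(x,z)=1$, we have $\hat{\rm E}\,w(\mathbf x,\mathbf Z)\le1+1/N$ for every $\mathbf x$. The second condition in (11) follows from $w\le\kappa$ and (3). For the third, (1) and $E_{\rm o}=\rho D_\rho\le\rho T$ give
$$w(\mathbf x,\mathbf x)\le e^{bT(1-\rho)}e^{nE_{\rm o}}\le e^{(b+1)T}.$$

We may thus apply Lemma 2 to $H:=MG/(N\Omega)$. Note that $\hat Q(\mathbf x)=(1+O(N^{-2}))Q(\mathbf x)$ on $\mathcal A^N$, and that
$$M\,{\rm E}_QG(\mathbf x,\mathbf Z)\le{\rm E}[\mathbf 1_{\mathcal D^c}M\Pi\mid\mathbf x].$$
Item (ii) of Lemma 2, together with (7) and (13), gives the bound for every codeword. Item (i) gives the bound on the average, once item (iii) is applied to $W(\mathcal D|\mathbf x)$, which is a function of the type and is at most $\Omega$.

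Finally, let $F$ indicate that some letter $x$ has frequency below $Q(x)/2$ in a block. Then $\hat{\rm E}F\le e^{-b\sigma}$ for some $\sigma>0$. For large $B$, item (ii) of Lemma 1 forces $F=0$ on the inner code. ∎

### C. Evaluation of the pre-factor

This step follows the arguments of [7], [17]. We use a consequence of the Berry–Esseen theorem. Suppose that a sum of independent terms includes at least $cN$ terms with a fixed nondegenerate law of finite third moment. Then the sum lies in any given unit interval with probability $O(N^{-1/2})$.

Suppose that $(Q,W)$ is nonsingular. Then $L(\cdot,y_0)$ takes two distinct positive values for some $y_0$. Let $\mathbf X'$ have law $Q(\cdot)L(\cdot,\mathbf y)$. If $\mathbf y$ contains $y_0$ at least $cN$ times, then
$$\Pi(\mathbf x,\mathbf y)={\rm E}\Big[\frac{\mathbf 1\{L(\mathbf X',\mathbf y)\ge L(\mathbf x,\mathbf y)\}}{L(\mathbf X',\mathbf y)}\Big]\le\frac{c_0}{\sqrt N\,L(\mathbf x,\mathbf y)}$$
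for a constant $c_0\ge1$. This follows by summing over unit intervals for $\log L(\mathbf X',\mathbf y)$.

Put $M_0:=c_0M/\sqrt N$ in the nonsingular case and $M_0:=M$ in the singular case. Then
$$\mathbf 1_{\mathcal D}+\mathbf 1_{\mathcal D^c}M\Pi\le\min\{1,M_0/L\}, \tag{15}$$
except, in the nonsingular case, when $y_0$ occurs fewer than $cN$ times.

Let $\mathbf x$ contain each letter $x$ at least $NQ(x)/2$ times. For small $c$, the exceptional outputs have exponentially small probability under $\tilde W(\cdot|\mathbf x)$. Writing $\Lambda:=\log(L/M_0)$, we obtain from (1) and (15)
$$U(\mathbf x)\le M_0^\rho e^{-NE_{\rm o}}\,\tilde{\rm E}\big[\min\{e^{\rho\Lambda},e^{-(1-\rho)\Lambda}\}\,\big|\,\mathbf x\big]+O(N^{-2})\Omega. \tag{16}$$

For some $x$, the variable $L(x,Y)$ is not constant under $\tilde W(\cdot|x)$. Indeed, (1) gives $\tilde{\rm E}[L^\rho|x]=e^{\rho D_\rho}$ for every $x$. If $L(x,Y)$ were constant for each $x$, we would have $D_0=D_\rho$, which contradicts (2) because $E_{\rm r}(R)>0$.

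Since $0<\rho<1$, summing over unit intervals shows that the expectation in (16) is $O(N^{-1/2})$. Hence $U(\mathbf x)=O(\beta_N)\Omega$. The remaining $\mathbf x$ have exponentially small probability under $Q$ and satisfy $U\le\Omega$. As $\Omega\sim e^{-NE_{\rm r}(R)}$, Lemma 3 gives both items of Theorem 1.

## IV. Proof of Theorem 2

(i) Put $\tau:=\tilde{\rm E}[L]-1$. We use the following inequality.

**Lemma 4.** If $|\mathcal X|=2$ and $(\rho,Q)$ is an optimal pair at $R\in(R_{\rm cr},C)$, then
$$0<\tau\le1,\qquad\sum_{x,z}Q(x)Q(z)\kappa(x,z)^2=1+\tau^2,\qquad\tau+\frac{\tau^2}{10}\le2R.\quad ♦$$

*Proof:* See Appendix C. ∎

Let $\tau_*$ be the largest $t\in(0,1]$ with $t+t^2/10\le2R$. The derivative of $\log(1+t)+\frac12\log(1+t^2)-t$ is
$$\frac{t^2(1-t)}{(1+t)(1+t^2)}.$$
This is smaller than $t/5$ for $t>0$, because $5t^2-4t+1>0$. Hence we can choose $T$ and $S$ with
$$\log(1+\tau_*)<T<S<2R-\tfrac12\log(1+\tau_*^2).$$
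Put $\Delta:=\frac12[S+\log(1+\tau_*^2)]$. Then $\Delta<S$ and $S+2\Delta<4R$. Moreover, $D_\rho\le D_1=\log(1+\tau)<T$, and the choice $p=2$ in (3) gives $\Delta(S)\le\Delta$. This proves (5).

In the proof of Lemma 3 we may use these values of $S,T,\Delta$, with $\theta=1$. They depend only on $R$, and so does the lower bound $T-\log(1+\tau_*)$ on $T-D_1$. Thus the value of $B$ needed for the average error probability also depends only on $R$.

(ii) It suffices to consider rates $R_j\uparrow C$ with optimal pairs $(\rho_j,Q_j)\to(\rho,Q)$, and to show that (6) holds for all large $j$.

The function $E_{\rm o}(\cdot,Q)$ is concave and analytic, and it vanishes at zero with slope $I(Q;W)\le C$. If it equaled $tC$ at some $t>0$, it would equal $tC$ for all $t$, and we would have $R_{\rm cr}=C$. Since $E_{\rm o}(\rho_j,Q_j)\ge\rho_jR_j$, it follows that $\rho=0$. Also,
$$R_j\le E_{\rm o}(\rho_j,Q_j)/\rho_j\le I(Q_j;W).$$
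Hence $Q$ achieves capacity, and the quantity $D_\rho$ of the $j$th pair tends to $C$.

The output distribution induced by $Q$ is positive [6, Sec. 4.5]. Therefore $\kappa$, extended to all inputs by its defining formula, and $\Delta(S)$ are continuous in the pair at $(0,Q)$.

We claim that $I(X;Z)<C$ for the limiting pair. Otherwise $I(X;Y|Z)=0$, so that $P_{X|Y=y}=P_{X|Z=z}$ whenever $(y,z)$ has positive probability. The positive values of $L(z,y)=P_{X|Y}(z|y)/Q(z)$ then depend only on $z$. Since $D(W(\cdot|z)\|f)=C$, they all equal $e^C$. Substitution gives $E_{\rm o}(t,Q)=tC$ for all $t$, which has been excluded.

By (4), $\Delta(C)<C$. Thus $\Delta(S)<C$ for some $S>C$, and
$$C^2+(S-C)\Delta(S)<CS.$$
By continuity, (6) holds with this $S$ for all large $j$.

(iii) By (2), the hypothesis says that $3D_\rho<4R$. Now use $\Delta(D_\rho)\le D_\rho$.

## V. Proof of Theorem 3

### A. Fano's bound on the sphere

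Put $\nu:=1-e^{-2R}$. The condition $R_{\rm cr}<R<C$ is equivalent to
$$A=\frac{\nu(1+\rho)^2}{(1-\nu)(1+\rho\nu)}\quad\text{for some }\rho\in(0,1).$$
In this parametrization [6, Sec. 7.4], $\rho=-E_{\rm r}'(R)$ and
$$E_{\rm r}(R)=\frac12\Big[\frac{\rho\nu(1+\rho)}{1+\rho\nu}-\log(1+\rho\nu)\Big]. \tag{17}$$

Let $\gamma:=(1+\rho\nu)/(1+\rho)$ and $s^2:=(1+\rho\nu)/A$, so that $\gamma^2/(\gamma^2+s^2)=\nu$. Let $\tilde W(\cdot|x)$ be the $\mathcal N(\gamma x,s^2)$ density, let $f$ be the $\mathcal N(0,\gamma^2+s^2)$ density, and put $L:=\tilde W/f$. For $\|\mathbf x\|^2=N$ we have
$$W(\mathbf y|\mathbf x)=e^{-N(E_{\rm r}(R)+\rho R)}\tilde W(\mathbf y|\mathbf x)L(\mathbf x,\mathbf y)^\rho. \tag{18}$$
To verify this, note that the coefficients of $\|\mathbf y\|^2$ and $\langle\mathbf x,\mathbf y\rangle$ in the logarithms of the two sides agree. The constant is identified by taking means under $\tilde W(\cdot|\mathbf x)$: the mean of $\log L$ is $NR$, and that of $\log(\tilde W/W)$ is $N$ times (17).

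Put $\Omega:=M^\rho e^{-N(E_{\rm r}(R)+\rho R)}$, and define $\mathcal D$ by (12). Take $\mathbf x=(1,\dots,1)$, which entails no loss by rotation invariance. The unit-interval estimate of Section III-C and (18) give
$$\Pr\{L\le M/N\}=O(N^{-1/2-\rho})\Omega=o(P_{\rm Sh}).$$
Hence, for $\mathbf Z$ uniform on the sphere,
$$W(\mathcal D|\mathbf x)+M\,{\rm E}\,G(\mathbf x,\mathbf Z)\le(1+o(1))P_{\rm Sh}. \tag{19}$$

The function $G$ depends only on $t:=\langle\mathbf x,\mathbf z\rangle/N$, and it is nondecreasing in $t$. To see this, write $\mathbf z=t\mathbf x+\sqrt{1-t^2}\,\mathbf x^\perp$. The likelihood comparison becomes
$$\langle\mathbf x^\perp,\mathbf y\rangle\ge\sqrt{\frac{1-t}{1+t}}\,\langle\mathbf x,\mathbf y\rangle,$$
and $\langle\mathbf x,\mathbf y\rangle>0$ outside $\mathcal D$.

The argument that gave (14), without truncation, gives
$$MG(\mathbf x,\mathbf z)\le N\Omega\,\kappa(\mathbf x,\mathbf z), \tag{20}$$
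where $\kappa(x,z):=\int f(y)L(x,y)L(z,y)\,dy$. This is the density of a standard normal pair with correlation $\nu$ relative to an independent pair. It depends only on $R$.

### B. Choice of the code

For independent standard normal $X$ and $Z$,
$${\rm E}\,\kappa(X,Z)^2=\frac1{1-\nu^2},\qquad\text{while}\qquad\kappa(x,x)=\frac{e^{\nu x^2/(1+\nu)}}{\sqrt{1-\nu^2}}.$$
Since $\nu/(1+\nu)<\log(1+\nu)$, we can choose $T$ and $S$ with
$$-\tfrac12\log(1-\nu^2)+\frac\nu{1+\nu}<T<S<2R+\tfrac12\log(1-\nu^2). \tag{21}$$
The left side exceeds $R$, because $\nu/(1+\nu)>\frac12\log(1+\nu)$ on $(0,1)$.

Define $\Delta(S)$ as in (3), with $Q$ standard normal. The choice $p=2$ and (21) give $S+2\Delta(S)<4R$. A normal pair with correlation $\nu$ has mutual information $-\frac12\log(1-\nu^2)<S$, so $\Delta(S)<S$ as in (4). Fix a minimizing $p$, and fix $\Delta>\Delta(S)$ for which both inequalities still hold.

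Let $\kappa_{\lambda,\lambda'}$ be the density of a centered normal pair with standard deviations $\lambda,\lambda'$ and correlation $\nu$, relative to an independent standard pair. Its mean under the latter is one. By continuity, there is $\eta\in(0,1/4)$ such that, whenever $\lambda^2,\lambda'^2\in[1-\eta,1+\eta]$,

- $(e^S\,{\rm E}\,\kappa_{\lambda,\lambda'}^p)^{1/p}\le e^\Delta$;
- $\kappa_{\lambda,\lambda'}(\mathbf g,\mathbf g)\le e^{nT}$ for all $\mathbf g\in\mathbb R^n$ with $\|\mathbf g\|^2/n\in[1-\eta,1+\eta]$.

Use the Gaussian case of the construction in Section III-A, and scale each codeword to energy $N$. For large $B$, item (ii) of Lemma 1 and the Chernoff bound show that every inner word $\mathbf g$ has $\|\mathbf g\|^2/n\in[1-\eta,1+\eta]$. All of the parameters depend only on $R$.

### C. The pair term

Write two unscaled words as $\mathbf g=\lambda\mathbf x$ and $\mathbf g'=\lambda'\mathbf z$, with $\|\mathbf x\|^2=\|\mathbf z\|^2=N$. Among centered normal laws, the likelihood of $\mathbf g$ is largest at variance $\lambda^2$, and similarly for $\mathbf g'$. Hence
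$$\kappa(\mathbf x,\mathbf z)\le\kappa_{\lambda,\lambda'}(\mathbf g,\mathbf g'). \tag{22}$$

At most $N^{18}$ pairs $(\lambda,\lambda')$ with squares in $[1-\eta,1+\eta]$ can occur. For each of them, let $H$ equal $MG(\mathbf x,\mathbf z)/(N\Omega)$ on pairs with these norms, and zero elsewhere. By (20) and (22), $H$ is bounded by the product of the block weights $w=\kappa_{\lambda,\lambda'}$.

Rounding changes the logarithm of this kernel by $O(N^{-4}\log N)$ per letter, so (11) holds. Summing item (i) of Lemma 2 over $(\lambda,\lambda')$ gives
$$\frac M{M'^2}\sum_{\mathbf c\ne\mathbf c'}G\le M\,\hat{\rm E}\big[G\,\mathbf 1\{\lambda,\lambda'\ge1/2\}\big]+N^{-11}\Omega. \tag{23}$$

It remains to undo the rounding. Let $t_0$ be the cosine of the angle between two independent standard normal vectors. On the event in (23), rounding changes this cosine by at most $\delta:=4N^{-4}$. Since $G$ is nondecreasing, the expectation in (23) is at most
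$$(1+O(N^{-2}))\,{\rm E}\,G(\min\{1,t_0+\delta\}).$$

The density of $t_0$ is proportional to $(1-t^2)^{(N-3)/2}$. For $t\le1-1/N$, its value at $t-\delta$ is at most $e^{N^2\delta}$ times its value at $t$. Also, $\Pr\{t_0>1-2/N\}$ decays faster than any exponential. Thus the right side of (23) is at most
$$(1+O(N^{-2}))M\,{\rm E}\,G(t_0)+O(N^{-11})\Omega.$$
Together with (7) and (19), this proves Theorem 3.

## VI. Proofs of Theorems 4 and 5

### A. Proof of Theorem 4

Take $\rho=0$ and $R=C$, which is positive because $V>0$. Then $\Omega=1$ and $\log L$ is the information density. Condition (5) holds because $\Delta(C)\le C$. Lemma 3 and (15) give
$$\bar P_{\rm e}\le{\rm E}\min\{1,M_0/L\}+O(N^{-2})\le\Phi\Big(\frac{\log M_0-NC}{\sqrt{NV}}\Big)+O(N^{-1/2}).$$
In the last step, the Berry–Esseen theorem is used on $\{L\le M_0\}$ and the unit-interval estimate on its complement. The constants do not depend on $M_0$. It suffices to choose $M$ so that $\log M_0=NC+\sqrt{NV}\,\Phi^{-1}(\epsilon)-c_1+o(1)$, with $c_1$ large.

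### B. Proof of Theorem 5

The decoder is a sort-and-match search of the kind studied by Dumer [20]. Given the output blocks $\mathbf y_i$, assign to the symbol $a$ in position $i$ the cost
$$\ell_i(a):=\log\frac{\sum_{a'}L(\phi(a'),\mathbf y_i)}{L(\phi(a),\mathbf y_i)}\in[0,\infty].$$
Maximum likelihood decoding minimizes $\ell(\mathbf c):=\sum_i\ell_i(c_i)$ over $\mathcal C$.

Since $\sum_ae^{-\ell_i(a)}=1$, at most $e^{t/2}$ strings on any given set of positions have cost at most $t/2$. Depth-first search lists them in $N^{O(1)}e^{t/2}$ steps. Every word of cost at most $t$ splits into a prefix, one symbol and a suffix, where the prefix and the suffix each cost at most $t/2$.

For $t=1,2,\dots$ and each position of the middle symbol, proceed as follows.

1. List the prefixes and the suffixes of cost at most $t/2$.
2. Store the cheapest suffix for each partial syndrome with respect to $\mathcal C_0$.
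3. For each prefix, each middle symbol, and each of the at most $q^2$ syndromes that define $\mathcal C$, look up the required suffix.

Stop at the first $t$ for which a word of cost at most $t$ is found, and return the cheapest word found. This is a maximum likelihood decision. If $\mathbf c$ was sent, it takes at most $N^{O(1)}e^{\ell(\mathbf c)/2}$ operations.

It remains to bound the mean of $e^{\ell(\mathbf c)/2}$. Put $\zeta:={\rm E}_{Q\times W}[L^{-1/2}]$. Since $\rho>1/2$ and $L$ is not constant, Jensen's inequality gives
$$\zeta<\big({\rm E}_{Q\times W}[L^{-\rho}]\big)^{1/(2\rho)}=e^{-D_\rho/2}.$$
Under (5), $S$ may be taken arbitrarily close to $D_\rho$. We choose it so that $e^{S/2}\zeta<1$.

Fix a block in which $\phi(a)$ is sent, and put $\Sigma:=\sum_{a'\ne a}L(\phi(a'),\mathbf Y_i)$. The bound $n_P(a)\preceq q\pi_P$ and the first identity in (1) give ${\rm E}[\Sigma L_i^{-1/2}]\preceq q\zeta^b$. Item (ii) of Lemma 1 gives ${\rm E}[L_i^{-1/2}]\preceq\zeta^b$. By the Cauchy–Schwarz inequality,
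$${\rm E}\,e^{\ell_i(a)/2}-1\le{\rm E}\sqrt{\Sigma/L_i}\preceq(e^{S/2}\zeta)^b.$$
For large $B$, the left side is therefore at most $1/N$. The blocks are independent given $\mathbf c$, so ${\rm E}\,e^{\ell(\mathbf c)/2}\le e$.

## Appendix A. Proof of Lemma 1

We first choose the words and then choose their labels. Both steps use the method of conditional expectations.

*The words.* Draw $q':=\lceil(1+N^{-32})q\rceil$ independent words $\mathbf X_j$ with i.i.d. letters of law $\hat Q$. Let $m_P(j)$ be the number of $j'\ne j$ with $P(\mathbf X_j,\mathbf X_{j'})=P$. For a class $\mathsf c$ of probability $\pi(\mathsf c)$, let $m(\mathsf c)$ be the number of drawn words in it. Put
$$\Psi_j:=\sum_{P:\pi_P>0}\frac{\big(m_P(j)-(q'-1)\pi_P(\mathbf X_j)\big)^2+q'\pi_P(\mathbf X_j)}{q'\pi_P},$$
$$\Psi:=\frac1{q'}\sum_j\Psi_j+\frac1{q'}\sum_{\mathsf c}\big(m(\mathsf c)-q'\pi(\mathsf c)\big)^2.$$
Given $\mathbf X_j$, the count $m_P(j)$ is binomial. Hence ${\rm E}\Psi\le\Psi_0$, where $\Psi_0\preceq1$ is one plus twice the number of colors.

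Fix the letters one at a time without increasing the conditional mean of $\Psi$. This conditional mean is a rational linear combination of polynomially many probabilities. Each of them concerns at most two colors among at most three words, some of which are fresh independent copies. Each can be computed exactly by convolving over the $n$ coordinates. We thus find an outcome with $\Psi\le\Psi_0$ in polynomial time.

At most $q'N^{-33}\le q'-q$ indices have $\Psi_j>\Gamma:=N^{33}\Psi_0$. Retain $q$ of the others. For a retained word $\mathbf x$ with index $j$, put $\lambda:=\Gamma q'\pi_P$. Then
$$\pi_P(\mathbf x)\le\Gamma\pi_P,\qquad m_P(j)\le q'\pi_P(\mathbf x)+\sqrt\lambda\le\lambda+\sqrt\lambda.$$
Because $m_P(j)$ is an integer, it vanishes if $\lambda<1/4$. Hence $m_P(j)\le3\lambda$ in all cases. It follows that
$$m_P(j)-q'\pi_P(\mathbf x)\le\min\{3\lambda,\sqrt\lambda\},\qquad\sqrt{m_P(j)}\le\min\{3\lambda,\sqrt{3\lambda}\}.$$
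Column sums are row sums for the reversed color, which has the same probability. This proves (i) for every labeling.

Let $\mathsf c$ be the class of a retained word $\mathbf x$. Sum $\pi_P(\mathbf x)\le\Gamma\pi_P$ over the colors whose first word has class $\mathsf c$. This gives $\pi(\mathsf c)\ge1/\Gamma$, and hence $F(\mathbf x)\le\Gamma\hat{\rm E}F$. Furthermore,
$$\sum_{\mathsf c}|m(\mathsf c)/q'-\pi(\mathsf c)|\le\Psi_0/\sqrt{q'}\le N^{-32}$$
for large $B$, and only a fraction $O(N^{-32})$ of the words was discarded. This proves (ii).

*The labels.* Label the retained words by a uniformly random bijection with $\mathbb F$. Let $t$ be a fixed even integer, and let $\|\cdot\|_t$ be the $L^t$ norm over this choice. We may ignore colors with $d_P=0$ and functions $g$ that vanish identically.

For $e\ne0$, the pairs $\{a,a+e\}$ form a uniform perfect matching of the words. Any $j\le t$ distinct pairs of words are all matched with probability at most $(q-2t)^{-j}$. There are at most $qd_P$ ordered pairs of color $P$, so
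$${\rm E}\Big(\sum_aI_P(a,a+e)\Big)^t\le\sum_{j=1}^t(2j)^t\Big(\frac{qd_P}{q-2t}\Big)^j=O(d_P^t). \tag{24}$$

For nonzero $u,u'$, choose $e$ with $\chi_u(e)=\chi_{u'}(e)=-1$. Such an $e$ exists because two proper subgroups cannot cover $\mathbb F$. Independently exchange the two labels in each pair $\{a,a+e\}$ with probability $1/2$. This preserves the law of the labeling. It multiplies the values of both characters on each pair by one common random sign.

Condition on the labeling before the exchanges. The sum in (8) is linear in the signs, with mean square at most $2\sum_ag(a)^2$. Apart from the terms with $a'=a+e$, the sum in (9) is a quadratic form in the signs. Each of its coefficients collects at most eight terms, so its mean square is at most $8qd_P$. The omitted terms are controlled by (24), since $d_P\le\sqrt{qd_P}$.

A polynomial of degree $j$ in independent uniform signs satisfies $\|\cdot\|_t\le(t-1)^{j/2}\|\cdot\|_2$ [22, Thm. 9.21]. Thus, in each of (8)–(10), the ratio of the left side to the right side has $t$th moment $O(N^{-t})$.

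There are at most $q^3$ such inequalities for large $B$. For a sufficiently large constant $t$, the sum of the $t$th powers of these ratios therefore has mean less than one. This sum has polynomially many rational terms, each depending on the labels of at most $2t$ words. Its conditional mean given any partial labeling is computable in polynomial time. Assigning the labels one at a time yields a labeling that satisfies (iii).

## Appendix B. Proof of Lemma 2

Put $r:=1-K/k$, so that $r<1/2$ and $r\to1-R/S$. We use two standard properties of Reed–Solomon codes. First, any $K$ coordinates of a uniform element of a coset of $\mathcal C_0$ are independent and uniform. Second, the number of words of $\mathcal C_0^\perp$ supported in a set $J$ is
$$q^{(|J|-K)^+}\le q^{r|J|}. \tag{25}$$
Fourier coefficients below are normalized as averages.

Since $\omega_P\le(q\pi_P)^{1/p}$ and the number of colors is $\preceq1$, Lemma 1 and (11) give
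$$\sum_Pw(P)\frac{d_P}q\preceq1,\qquad\sum_Pw(P)\big(\omega_P+\sqrt{d_P}\big)\preceq e^{b\Delta}. \tag{26}$$

Introduce an extra symbol $*$ for equal outer symbols. Set $I_*(a,a'):=\mathbf 1\{a=a'\}$, $n_*:=1$ and $w(*):=Ne^{bT}$. Every pair $(\mathbf c,\mathbf c')$ has a unique *pattern* $\mathbf P$ for which $\prod_iI_{P_i}(c_i,c_i')=1$. If $\mathbf c\ne\mathbf c'$, the pattern has at most $K+1$ stars.

Put $H^*(\mathbf P):=H(\mathbf P)$ if $\mathbf P$ has no star, and $H^*(\mathbf P):=\prod_iw(P_i)$ otherwise. By (11), $H\le H^*$ on pairs of codewords.

*Step 1: the main term.* By Lemma 1,
$$n_P(a)/q\le(1+2N^{-32})\pi_P(\phi(a))+\epsilon_P,$$
where $\epsilon_P\preceq\omega_P/q$ for a color $P$. For the star we take $\pi_*:=0$ and $\epsilon_*:=1/q$. Thus
$$\sum_Pw(P)\epsilon_P\preceq e^{-b(S-\Delta)}+e^{-b(S-T)},$$
and the left side is at most $N^{-32}$ for large $B$.

Expand the product of these bounds over the blocks. In every term except the leading one, use $H^*\le\prod_iw(P_i)$. Under the hypothesis of item (ii), this gives
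$$\sum_{\mathbf P}H^*(\mathbf P)\prod_i\frac{n_{P_i}(c_i)}q\le\hat{\rm E}H(\mathbf x_{\mathbf c},\mathbf Z)+O(kN^{-32}). \tag{27}$$

For item (i) we need the analogous bound for $\mu_P:=q^{-2}\sum_an_P(a)$. We obtain it by adding to the potential $\Psi$ of Appendix A the term
$$\sum_{P:\pi_P>0}\frac{\big(\sum_j\pi_P(\mathbf X_j)-q'\pi_P\big)^2}{q'\,\hat{\rm E}[\pi_P(\mathbf X)^2]}.$$
Its mean is at most the number of colors, and its conditional means are computed in the same way, now with at most four words. We increase $\Psi_0$ accordingly and take this term to be part of the construction. Lemma 1 is unaffected, and we gain
$$\frac1q\sum_a\pi_P(\phi(a))\le(1+2N^{-32})\pi_P+2\Big(\frac{\Psi_0\,\hat{\rm E}[\pi_P(\mathbf X)^2]}q\Big)^{1/2}. \tag{28}$$

Let $\epsilon'_P$ be the positive part of the excess of the left side of (28) over $(1+2N^{-32})\pi_P$. We claim that $\sum_Pw(P)\epsilon'_P\le N^{-32}$ for large $B$, for the weights $w$ used in Sections III and V. Only colors whose first class occurs in the inner code contribute, and such a class has probability at least $1/\Gamma$.

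In the discrete case, $\pi_P(\mathbf x)$ is constant on that class, so $\max_{\mathbf x}\pi_P(\mathbf x)\le\Gamma\pi_P$. In the Gaussian case,
$$w(P)\pi_P(\mathbf x)\le\hat{\rm E}\,w(\mathbf x,\mathbf Z)\le2\,{\rm E}\,\kappa_{\lambda,\lambda'}(\mathbf x,\mathbf Z),$$
with $\mathbf Z$ standard normal on the right. The last expression depends only on $\|\mathbf x\|$ and has mean $O(1)$ under $\hat Q$. By item (ii) of Lemma 1, it is $\preceq1$ on the classes in question. In both cases, therefore,
$$w(P)\max_{\mathbf x}\pi_P(\mathbf x)\preceq1\quad\text{whenever the first class of }P\text{ occurs in the inner code}. \tag{29}$$

To be precise about the scope of the lemma, (29) is an additional hypothesis of item (i). It follows from (11) in the discrete case, and we have just verified it for the only weights used in the Gaussian case. It is therefore satisfied in every application of the lemma.

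By (28) and (29), $\sum_Pw(P)\epsilon'_P\preceq q^{-1/2}$, which proves the claim. Hence $\mu_P\le(1+5N^{-32})\pi_P+\epsilon_P+2\epsilon'_P$, and the expansion used for (27) gives
$$\sum_{\mathbf P}H^*(\mathbf P)\prod_i\mu_{P_i}\le\hat{\rm E}H(\mathbf X,\mathbf Z)+O(kN^{-32}). \tag{30}$$
It remains to show that the dependence among the outer symbols contributes only exponentially small terms.

*Step 2: a fixed codeword.* Fix $\mathbf c$ and $\mathbf P$, and let $\mathbf c'$ be uniform on $\mathcal C$. Let $\alpha_i$ be the largest modulus of a Fourier coefficient of $I_{P_i}(c_i,\cdot)$ at a nonzero frequency. Characters outside $\mathcal C_0^\perp$ average to zero on every coset of $\mathcal C_0$. By (25), the probability of the pattern $\mathbf P$ exceeds $\prod_in_{P_i}(c_i)/q$ by at most
$$\sum_{|J|>K}q^{|J|-K}\prod_{i\in J}\alpha_i\prod_{i\notin J}\frac{n_{P_i}(c_i)}q\le q^{-K}\prod_i\Big(\frac{n_{P_i}(c_i)}q+q\alpha_i\Big).$$
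By (8), a factor on the right is $\preceq\sqrt{d_{P_i}}$ for a color. It equals $2$ for a star.

Multiply by $\prod_iw(P_i)$ and sum over the patterns with at most $K+1$ stars. By (26) and $\Delta\le T$, the result is at most
$$\exp\Big\{N\Big[\frac RS\,T+\Big(1-\frac RS\Big)\Delta-R+O(1/B)+o(1)\Big]\Big\}.$$
This is exponentially small for large $B$. Together with (27), it proves item (ii).

*Step 3: a random pair.* Let $\mathbf c,\mathbf c'$ be independent and uniform on $\mathcal C$. Fix the set $\mathcal E$ of starred positions, and let $j:=|\mathcal E|\le K+1$. The event $\mathbf c_{\mathcal E}=\mathbf c'_{\mathcal E}$ has probability $q^{-j}$ if $j\le K$, and at most $q^{1-j}$ in all cases. Given this event and the cosets of $\mathbf c$ and $\mathbf c'$, the pair is uniform on a coset of
$$\mathcal H:=\{(\mathbf c,\mathbf c')\in\mathcal C_0^2:\mathbf c_{\mathcal E}=\mathbf c'_{\mathcal E}\}.$$
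Outside $\mathcal E$, write $I_P=\mu_P+h_P$ and expand the product. For a nonempty set $J$ disjoint from $\mathcal E$, we must bound
$$e_J:=\Big|{\rm E}\Big[\prod_{i\in J}h_{P_i}(c_i,c_i')\ \Big|\ \mathbf c_{\mathcal E}=\mathbf c'_{\mathcal E}\Big]\Big|.$$

The contributing characters $(\mathbf u,\mathbf u')$ lie in $\mathcal H^\perp$, and their supports $J_1,J_2$ have union $J$. Membership in $\mathcal H^\perp$ means that, for some $\mathbf v$ supported in $\mathcal E$, both $\mathbf u+\mathbf v$ and $\mathbf u'-\mathbf v$ lie in $\mathcal C_0^\perp$. In particular, (25) gives
$$e_J=0\quad\text{if }|J|+j\le K. \tag{31}$$

By symmetry, suppose that $|J_1|\le|J_2|$. Choose $\mathbf u+\mathbf v$ first, which determines $\mathbf u$ and $\mathbf v$, and then choose $\mathbf u'$. By (25), the number of contributing characters with these supports is at most $q^m$, where
$$m:=(|J_1|+j-K)^++(|J_2|-K)^+\le r(|J_1|+|J_2|)+j.$$

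We claim that
$$m\le r(|J_1|+|J_2|)\quad\text{if }|J|>K. \tag{32}$$
If the first term of $m$ vanishes, this follows from (25). Otherwise put $s_l:=|J|-|J_l|$, so that $s_1\ge s_2\ge0$. Since $j\le k-|J|$, the first term is at most $rk-s_1$. If the second term vanishes, then $k\le2|J|$ and $r\le1/2$ give
$$m\le2r|J|-r(s_1+s_2).$$
If the second term is positive, then
$$m\le(2r-1)k+|J|-s_1-s_2\le2r|J|-s_1-s_2.$$
Since $|J_1|+|J_2|=2|J|-s_1-s_2$, both cases give (32).

By (8), applied to the row and column sums of $I_P$, a Fourier coefficient of $h_P$ with exactly one nonzero frequency has modulus at most $Nq^{-3/2}d_P$. By (9), one with two nonzero frequencies has modulus at most $Nq^{-3/2}\sqrt{d_P}$. Put
$$\gamma_P:=Nq^{-3/2}\big(2q^rd_P+q^{2r}\sqrt{d_P}\big).$$
Summing over $J_1$ and $J_2$ gives
$$e_J\le q^j\prod_{i\in J}\gamma_{P_i}\ \text{ in all cases},\qquad e_J\le\prod_{i\in J}\gamma_{P_i}\ \text{ if }|J|>K. \tag{33}$$
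By (26),
$$\sum_Pw(P)\gamma_P\preceq q^{r-1/2}+q^{2r-3/2}e^{b\Delta}\preceq e^{-b\sigma} \tag{34}$$
for some $\sigma>0$ that depends only on $R,S,\Delta$. Here we used $S/2<R$ and $S/2+\Delta<2R$.

When $|J|\le K$ there is also a direct bound. Given $\mathbf c'-\mathbf c$ and the two cosets, $\mathbf c$ is uniform on its coset, so $\mathbf c_J$ is uniform. By (10),
$$e_J\le\prod_{i\in J}\frac{Nd_{P_i}}q\quad\text{if }|J|\le K. \tag{35}$$

We now sum over patterns. Put $\varepsilon:=\sigma/(4(S+\sigma))$. There are at most $3^k$ choices of $(\mathcal E,J)$, and we divide them into three groups.

- The terms with $j\le\varepsilon k$ and $J=\emptyset$ sum to at most the left side of (30).
- Suppose that $j\le\varepsilon k$ and $J\ne\emptyset$. By (31), only $|J|>(\frac12-\varepsilon)k$ contributes. By (26), (33) and (34), these terms sum to at most
$$e^{O(N/B)}q^{\varepsilon k}e^{-b\sigma(1/2-\varepsilon)k}=e^{-N(\sigma/4-O(1/B)-o(1))}.$$
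- Suppose that $j>\varepsilon k$. Use (35) if $|J|\le K$, and the second bound in (33) otherwise. After summation over its color, each unstarred position contributes a factor $\preceq1$. The starred positions contribute at most $q\,(w(*)/q)^j$. These terms sum to at most $e^{-N(\varepsilon(S-T)-O(1/B)-o(1))}$.

For large $B$, the last two groups are exponentially small. This proves item (i).

*Step 4: the classes.* By (8), the Fourier coefficients of a class indicator at nonzero frequencies are at most $Nq^{-1/2}$ in modulus. Hence the probability of a given vector of classes differs from its value for independent uniform outer symbols by at most
$$\sum_{|J|>K}\big(Nq^{r-1/2}\big)^{|J|}.$$
There are $e^{O(N/B)}$ such vectors, so the total difference is exponentially small for large $B$. Item (ii) of Lemma 1, applied to each block, completes the proof of item (iii).

## Appendix C. Proof of Lemma 4

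Write $Q=(\alpha,\beta)$ with $0<\alpha\le\beta$. By (1), there is a function $v$ on $\mathcal Y$ with
$$L(0,y)=1+\beta v(y),\qquad L(1,y)=1-\alpha v(y),\qquad-\frac1\beta\le v\le\frac1\alpha,\qquad{\rm E}_fv=0.$$
Put $m_j:={\rm E}_fv^j$. Then $\tau=\alpha\beta m_2$, which is positive because $D_0=R>0$. The inequality ${\rm E}_f[(v+1/\beta)(1/\alpha-v)]\ge0$ gives $\tau\le1$.

We have $\kappa(x,z)=1+\tau g(x)g(z)$, where $g=(\sqrt{\beta/\alpha},-\sqrt{\alpha/\beta})$ has mean zero and variance one under $Q$. This gives the second assertion of the lemma.

For $s\ge-1$, define the nonincreasing function
$$\psi(s):=\frac{(1+s)^{1+\rho}-1-(1+\rho)s}{s^2}=\rho(1+\rho)\int_0^1(1-t)(1+ts)^{\rho-1}dt.$$
By (1), ${\rm E}_f[L(x,Y)^{1+\rho}]$ is the same for both inputs. Hence
$$\beta^2{\rm E}_f[v^2\psi(\beta v)]=\alpha^2{\rm E}_f[v^2\psi(-\alpha v)]. \tag{36}$$
Monotonicity gives $\beta^2\psi(\beta/\alpha)\le\alpha^2\psi(-1)$, which simplifies to $\alpha^{-\rho}\le1+\rho$. Thus $\alpha\ge1/e$. For $\rho=0$ this bound is due to Majani and Rumsey [23].

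Let ${\rm E}'$ denote expectation with respect to the density $2(1-t)f(y)v(y)^2/m_2$ on $\mathcal Y\times(0,1)$. Put
$$\xi:=\alpha(1+\beta tv)\in(0,1),\qquad u_0:=\frac\beta\xi,\qquad u_1:=\frac\alpha{1-\xi},\qquad\sigma:=1-\rho.$$
Apply the identity
$$(1+s)\log(1+s)-s=s^2\int_0^1\frac{1-t}{1+ts}\,dt$$
to $R=D_0$. This gives
$$\frac{2R}\tau={\rm E}'[\alpha u_0+\beta u_1]={\rm E}'[\beta u_0+\alpha u_1]+(\beta-\alpha){\rm E}'[u_1-u_0]. \tag{37}$$

In the same notation, (36) reads
$${\rm E}'u_1^\sigma=(\beta/\alpha)^{2-2\sigma}{\rm E}'u_0^\sigma\ge{\rm E}'u_0^\sigma.$$
For $u>0$ we have $u-1\ge(u^\sigma-1)/\sigma\ge1-1/u$. It follows that
$${\rm E}'[u_1-u_0]\ge-{\rm E}'\Big[u_0-2+\frac1{u_0}\Big]=-{\rm E}'\frac{(\xi-\beta)^2}{\beta\xi}.$$
Also, $\beta u_0+\alpha u_1=1+(\xi-\beta)^2/(\xi(1-\xi))$. Substituting into (37) yields
$$\frac{2R}\tau\ge1+{\rm E}'\Big[(\xi-\beta)^2\Big(\frac\alpha{\beta\xi}+\frac1{1-\xi}\Big)\Big]\ge1+\Big(1+\sqrt{\alpha/\beta}\Big)^2{\rm Var}'(\xi).$$

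The Cauchy–Schwarz inequality, applied to $v$ and $v^2-m_2$, gives $m_3^2\le m_2(m_4-m_2^2)$. Therefore
$${\rm Var}'(\xi)=\alpha^2\beta^2\Big(\frac{m_4}{6m_2}-\frac{m_3^2}{9m_2^2}\Big)\ge\frac{\alpha^2\beta^2m_2}6=\frac{\alpha\beta\tau}6.$$
Since $1/3<\alpha\le1/2$, we conclude that
$$2R\ge\tau+\frac{\alpha(1+2\sqrt{\alpha\beta})}6\,\tau^2\ge\tau+\frac{\tau^2}{10}.$$

## References

[1] Y. Altuğ and A. B. Wagner, "Refinement of the random coding bound," *IEEE Trans. Inf. Theory*, vol. 60, 2014; arXiv:1312.6875.

[2] Y. Altuğ and A. B. Wagner, "On exact asymptotics of the error probability in channel coding: symmetric channels," *IEEE Trans. Inf. Theory*, vol. 67, 2021; arXiv:1908.11419.

[3] P. Elias, "Coding for two noisy channels," in *Proc. Third London Symp. Inf. Theory*, 1955.

[4] C. E. Shannon, "Probability of error for optimal codes in a Gaussian channel," *Bell Syst. Tech. J.*, vol. 38, 1959.

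[5] R. M. Fano, *Transmission of Information*. MIT Press, 1961.

[6] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[7] J. Scarlett, A. Martinez and A. Guillén i Fàbregas, "Mismatched decoding: Error exponents, second-order rates and saddlepoint approximations," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[8] G. D. Forney, Jr., *Concatenated Codes*. MIT Press, 1966.

[9] E. L. Blokh and V. V. Zyablov, *Linear Concatenated Codes*. Nauka, 1982.

[10] Z. Wang and J. Luo, "Approaching Blokh–Zyablov error exponent with linear-time encodable/decodable codes," arXiv:0808.3756.

[11] C. Thommesen, "Error-correcting capabilities of concatenated codes with MDS outer codes on memoryless channels with maximum-likelihood decoding," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[12] D. Doron, J. Mosheiff and M. Wootters, "When do low-rate concatenated codes approach the Gilbert–Varshamov bound?" in *Proc. RANDOM*, 2024.

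[13] Y. Maeda and R. Kondo, "Concatenated codes with one inner code: Low-rate Gilbert–Varshamov asymptotics from algebraic-geometric codes," arXiv:2611.16179.

[14] C. Yuan and R. Zhu, "Constructing binary linear codes beyond the Gilbert–Varshamov bound in subexponential time," arXiv:2612.33935.

[15] F. Benhamouda, A. Degwekar, Y. Ishai and T. Rabin, "On the local leakage resilience of linear secret sharing schemes," in *Proc. CRYPTO*, 2018.

[16] A. Ta-Shma, "Explicit, almost optimal, epsilon-balanced codes," in *Proc. STOC*, 2017.

[17] Y. Polyanskiy, "Channel coding: Non-asymptotic fundamental limits," Ph.D. dissertation, Princeton University, 2010.

[18] M. Tomamichel and V. Y. F. Tan, "A tight upper bound for the third-order asymptotics for most discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[19] B. Nakiboğlu, "A simple derivation of the refined sphere packing bound under certain symmetry hypotheses," arXiv:1904.12780.

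[20] I. Dumer, "Sort-and-match algorithm for soft-decision decoding," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[21] W. Xu and B. Hassibi, "On the complexity of exact maximum-likelihood decoding for asymptotically good low density parity check codes," arXiv:cs/0702147.

[22] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[23] E. E. Majani and H. Rumsey, "Two results on binary-input discrete memoryless channels," in *Proc. IEEE Int. Symp. Inf. Theory*, 1991.
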